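\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cU}{\mathcal{U}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\xb}{\mathbf{x}}\newcommand{\zb}{\mathbf{z}}\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\bb}{\mathbf{b}}\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}\newcommand{\gb}{\mathbf{g}}\newcommand{\eb}{\mathbf{e}}
\newcommand{\Wb}{\mathbf{W}}\newcommand{\Gb}{\mathbf{G}}\newcommand{\Bb}{\mathbf{B}}
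\newcommand{\Cb}{\mathbf{C}}\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sb}{\mathbf{S}}\newcommand{\Vb}{\mathbf{V}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\opt}{\mathrm{opt}}\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}\DeclareMathOperator{\dil}{dil}

\title{Smoothed Agnostic Learning of Halfspaces without Tail Bounds:\\ Below the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analysis makes agnostic learning of halfspaces tractable when the inputs have light tails. If only their covariance is bounded, the best known running time in dimension $n$ is $\exp(\tO(\sqrt n))$, from the kernel method of \citet{sss}. The exponent $1/2$ cannot be improved by polynomial approximation or by any fixed kernel. We give an algorithm with running time $\exp(n^{1/2-c})$ for an absolute constant $c>0$. It learns arbitrary functions of $n^c$ halfspaces, under bit-flip noise on the hypercube and under Gaussian noise in $\RR^n$. More generally, under \emph{every} distribution, it competes with every halfspace at a margin of $n^{-c}$ standard deviations. The main step is a structure theorem for arbitrary point sets of bounded covariance. Every linear form is the sum of a light-tailed part and a few parts whose large values can be detected cheaply, using features computed from unlabeled data.
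\end{abstract}

\section{Introduction}

In agnostic learning of halfspaces, the labels are arbitrary and the learner must predict nearly as well as the best linear threshold function. The problem is believed to be intractable in general \citep{daniely}. The standard positive results approximate the halfspace by a low-degree polynomial and then run $L_1$ regression \citep{kkms}. They need two properties of the input distribution: little mass near the decision boundary, and light tails.

Smoothed analysis removes the first requirement. \citet{ckkms} let the learner compete with the best classifier evaluated on inputs perturbed by Gaussian noise. \citet{km} developed the analogous model on the hypercube, with random bit flips. Both papers obtain polynomial time for fixed noise and accuracy, provided that all linear forms have strictly sub-exponential tails. \citet{km} ask what is possible under weaker conditions and for several halfspaces, and \citet{dk} ask for strong lower bounds under heavy tails.

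The second requirement has been harder to remove. Suppose we know only that the covariance is bounded. A centered unit linear form then typically has constant size, but it can be as large as $\sqrt n$ with inverse-polynomial probability. An approximating polynomial must be controlled on this whole range, and this takes degree about $\sqrt n$. The resulting running time $\exp(\tO(\sqrt n))$ is the bound $\exp(\tO(1/\gamma))$ of \citet{sss} at margin $\gamma\approx n^{-1/2}$. To our knowledge, its exponent has not been improved under a covariance bound alone.

\textbf{Our contribution.} We show that $1/2$ is not the right exponent. We first recall the benchmark.

\begin{definition}[Smoothed Optimality]\label{def:opt}
Let $\mathcal F$ be a class of $\{\pm1\}$-valued functions and $\cD$ a distribution over labeled examples. Set
\[
\opt_\sigma=\inf_{f\in\mathcal F}\PP_{(\xb,y)\sim\cD,\ \tilde\xb}[f(\tilde\xb)\ne y].
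\]
On $\{\pm1\}^n$, $\tilde\xb=\xb\odot\zb$, where the signs $z_i$ are independent and equal $-1$ with probability $\sigma\le1/2$. On $\RR^n$, $\tilde\xb\sim\mathcal N(\xb,\sigma^2\Ib)$.
\end{definition}

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
There is an absolute constant $c>0$ with the following property. Let the $\xb$-marginal of $\cD$ have covariance at most $n^c\Ib$, and let $\sigma,\epsilon\ge n^{-c}$. Then arbitrary Boolean functions of $n^c$ halfspaces can be learned to error $\opt_\sigma+\epsilon$ with $\exp(n^{1/2-c})$ samples and time.
\end{theorem}

The algorithm is $L_1$ regression over features that depend on the unlabeled sample. Some such dependence is needed: in the same setting, polynomial approximators need degree $\Omega(\sqrt n)$ and every fixed kernel needs norm $2^{\Omega(\sqrt n)}$ (Proposition~\ref{prop:lower}).

The result has two limitations. Our constant $c$ is very small, and we have not optimized it. We also do not improve $\exp(\tO(1/\gamma))$ for all halfspaces of margin $\gamma$ on the unit ball. We improve it for those whose linear form has standard deviation at most $\gamma^{1-c}$.

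\section{Related Work}

\textbf{Tail Assumptions in Smoothed Learning:} \citet{kw} extend polynomial approximation of smoothed concepts to marginals satisfying Carleman's condition, which includes sub-exponential tails. Slightly heavier tails defeat approximation by polynomials of dimension-free degree \citep{bs}. For sub-gaussian marginals, \citet{dk} prove statistical query lower bounds that nearly match the known algorithms. We use no moment beyond the second.

\textbf{Subexponential Distribution-Free Learning:} Lower bounds for kernel methods and for correlational queries appear in \citet{dls} and \citet{gkk}. Several recent algorithms avoid such bounds by adapting to the marginal. \citet{dkr} agnostically learn disjunctions in time $2^{\tO(n^{1/3})}$, below the $2^{\Omega(\sqrt n)}$ bound for correlational queries. This is the closest precedent for our result, but it relies on the combinatorics of disjunctions. \citet{aps} learn functions of a constant number of halfspaces from noiseless labels in time $2^{\tO(\sqrt n)}$. \citet{eh} agnostically learn compositions of halfspaces on the cube, with no margin or smoothing, in time $2^{O(n/\log\log n)}$.

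\textbf{Borrowed Techniques:} We use the quadratic advantage of polynomials near the end of an interval, as in \citet{ns}, together with the dyadic splitting used for quantum mean estimation \citep{montanaro}. We select samples from a public list by rejection, as in \citet{hjmr}. The Gaussian-width bound for projection onto a convex set is standard; see \citet{chatterjee}. Splitting a multiplication operator into raising, neutral and lowering parts is classical for orthogonal polynomials, as are the commutation relations among the parts \citep{dx}. We grade functions by the spectrum of a truncated form of the kernel of \citet{sss}, in place of degree.

\section{Preliminaries}

We use three standard results. Below, $C$ is an absolute constant.

\begin{lemma}[Jackson kernel; see \citealp{dl}, Chapter 7]\label{lm:jackson}
For each $D\ge1$ there is an even nonnegative trigonometric polynomial $j_D$ of degree at most $D$ with $\int_{-\pi}^{\pi}j_D=1$ and $\int_{-\pi}^{\pi}|\theta|j_D(\theta)\,d\theta\le C/D$.
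\end{lemma}

Substituting $s=r\cos\theta$ and convolving in each variable gives the following consequence. Let $f:[-r,r]^m\to[0,1]$, with $m\le2$, be $t$-Lipschitz and even in each variable. Then $f$ is within $0.01$ of a polynomial in $s_1^2,\dots,s_m^2$ that has degree $O(1+rt)$ and takes values in $[0,1]$ on $[-r,r]^m$.

\begin{lemma}[Matrix Gaussian series; \citealp{tropp}]\label{lm:tropp}
For symmetric $D\times D$ matrices $\Sb_i$ and independent standard Gaussians $g_i$, we have $\EE\|\sum_ig_i\Sb_i\|\le(2\|\sum_i\Sb_i^2\|\ln(2D))^{1/2}$.
\end{lemma}

\begin{lemma}[Kolmogorov--Rogozin inequality; \citealp{rogozin}]\label{lm:kr}
Let $Q(X;r)$ be the largest probability that $X$ lies in a closed interval of length $r$. For independent $X_i$ and $0<r_i\le r$,
\[
Q\Big(\sum_iX_i;r\Big)\le Cr\Big(\sum_ir_i^2\big(1-Q(X_i;r_i)\big)\Big)^{-1/2}.
\]
\end{lemma}

\paragraph{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A \emph{density matrix} $\rho$ is positive semidefinite (PSD) with trace one, and $\|\Sb\|_\rho=\|\Sb\rho^{1/2}\|_F$. For a rectangular matrix $S$, put $\dil(S)=\left(\begin{smallmatrix}0&S^\top\\S&0\end{smallmatrix}\right)$. If $\Sb(\pb)$ is symmetric and linear in $\pb$, diagonalizing $\EE\pb\pb^\top$ shows that
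\begin{equation}\label{eq:second}
\EE\pb\pb^\top\preceq\Ib\quad\Longrightarrow\quad\EE\,\Sb(\pb)^2\preceq\sum_i\Sb(\eb_i)^2 .
\end{equation}
A finite set $\Omega$ carries the uniform probability measure, which defines inner products and the norms $\|\cdot\|_p$ on $\RR^\Omega$. A \emph{feature space} is a subspace $\cU\subseteq\RR^\Omega$ containing the constants, and $\size(\cU)=\log_2\dim\cU$. The product $\cU\cU'$ is the span of all pointwise products. Its size is at most $\size(\cU)+\size(\cU')$.

Throughout, $n$ is sufficiently large and $\tO$ hides powers of $\log n$. We work in real arithmetic, and count spectral decompositions and explicit convex programs as exact polynomial-time operations.

\section{Technical Overview}

We reduce learning to approximation on a finite point set (Section~\ref{sec:l1}), and approximation to a decomposition of linear forms (Section~\ref{sec:guards}). Sections~\ref{sec:levels} and~\ref{sec:comm} explain the decomposition. Complete proofs are in the appendix. We fix
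\[
R=n^{1/20000},\qquad k=\lceil R^{14}\rceil .
\]

\subsection{High-Level Approach via Data-Dependent \texorpdfstring{$L_1$}{L1} Regression}\label{sec:l1}

After whitening a sample and zeroing its few longest points, we may assume the following normalization.

\begin{definition}[Standard Configuration]
A \emph{standard configuration} is a map $\xb:\Omega\to\RR^n$ with $|\Omega|\le2^n$, $\|\xb(\omega)\|^2\le n$ for all $\omega$, and $\EE\,\xb\xb^\top\preceq\Ib$.
\end{definition}

\begin{theorem}[Approximation]\label{thm:approx}
Let $1\le K,t,1/\epsilon\le R^{1/10}$. Given a standard configuration, a randomized algorithm running in time $\poly(|\Omega|,2^{\sqrt n/R^2})$ outputs a feature space $\cU$ of size at most $\sqrt n/R^2$ with the following property. Fix $\wb_1,\dots,\wb_K$ in the unit ball and a function $\Phi:\RR^K\to[-1,1]$ that is $t$-Lipschitz in each coordinate. With probability $1-e^{-\Omega(n)}$, some $p\in\cU$ satisfies
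\[
\big\|p-\Phi(\langle\wb_1,\xb\rangle,\dots,\langle\wb_K,\xb\rangle)\big\|_1\le5\epsilon .
\]
\end{theorem}

To classify a new point, we add it to the sample, compute $\cU$ without using labels, and run $L_1$ regression over $\cU$.

\subsection{Guarding against Large Values}\label{sec:guards}

A Taylor polynomial of degree $O(\Delta)$ approximates $e^{iF}$ where $|F|\le\Delta$, and it may be as large as $n^{O(\Delta)}$ elsewhere. We can suppress these values if we have a test that rejects the points with $|F|>\Delta$. The test must be repeated $\tO(\Delta)$ times, which motivates the next definition.

\begin{definition}[Guard]\label{def:guard}
A \emph{guard} consists of feature spaces $\cU,\cT$ and a number $\Delta\ge1$. Its \emph{price} is $\Delta\cdot(1+\size(\cU)+\size(\cT))$. It \emph{guards} a function $F\in\cU$ with $\|F\|_\infty\le n$ if there is a test $T\in\cT$, with $0\le T\le1$, such that
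\begin{enumerate}
\item $T(\omega)\le0.6$ at every $\omega$ with $|F(\omega)|>\Delta$;
\item $\PP_\omega[T(\omega)<0.9]\le10/R$.
\end{enumerate}
\end{definition}

If $F$ is a linear form and $T$ is a polynomial in $F$, then $T$ needs degree about $\sqrt n/\Delta$. The price is then about $\sqrt n$ for every $\Delta$. Our structure theorem says that a lower price is available for all of a linear form except a light-tailed part, which needs no guard.

\begin{theorem}[Decomposition]\label{thm:decomp}
Given a standard configuration, a randomized algorithm running in time $\poly(|\Omega|,2^{\sqrt n/R^3})$ outputs a map $\bb:\Omega\to\RR^n$ and at most $2^{\sqrt n/R^3}$ tuples of guards. Each tuple has $O(\log n)$ guards, each of price $\tO(\sqrt n/R^4)$. For every fixed $\wb$ in the unit ball, with probability $1-e^{-\Omega(n)}$, there is a decomposition
\[
\langle\wb,\xb\rangle=\langle\vb,\bb\rangle+\sum_iF_i,\qquad\|\langle\vb,\bb\rangle\|_{2k}\le R^{12},
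\]
and one tuple whose $i$-th guard guards $F_i$ for every $i$.
\end{theorem}

\subsection{From Bounded Covariance to Levels}\label{sec:levels}

The basic saving comes from nonnegativity. If $|F|$ is bounded by a feature with maximum $\Theta$ and mean $\mu$, then $F$ can be guarded at a price of roughly $\sqrt{\Theta\mu}$ (Lemma~\ref{lm:majorant}). We first use this to replace $\xb$ by an \emph{incoherent} copy $\bb$, whose inner products have all moments up to order $\tO(k)$ bounded by $\Lambda=R^{36}\sqrt n$.

We then divide $\RR^\Omega$ into \emph{levels}, the dyadic spectral bands of the truncated kernel $\sum_l(\langle\bb,\bb'\rangle/2\Lambda)^l$. Let $M$ be multiplication by $\langle\vb,\bb\rangle$. The powers of this linear form lie essentially in the low levels, so its moments are controlled by the norm of $M$ there. We write
\[
M=A^\top+A+N ,
\]
where $A^\top$ raises the level by about $\log_2\sqrt n$, $A$ lowers it by the same amount, and $N$ contains the other transitions. Incoherence limits the variance of the transitions in $N$. As a result, the directions that make $N$ large can be guarded cheaply and subtracted from $\wb$.

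\subsection{Handling the Remaining Tails via a Commutator}\label{sec:comm}

Suppose that $\|AA^\top-A^\top A\|\le\kappa$ on the first $L$ levels. Since $A$ lowers the level, induction gives $\|A\|^2=O(L\kappa)$, as for the harmonic oscillator. This is a sub-gaussian moment bound. It remains to guard the directions that make the commutator large.

Multiplication operators commute. This lets us write the commutator as a symmetric bilinear map $\Gb(\pb,\qb)$ in which $\pb$ never makes a long upward transition. The function to be guarded is $\tr\rho\,\Gb(\bb(\omega),\vb)$ for a density matrix $\rho$. The matrix $\Gb(\bb(\omega),\vb)$ has very small variance, but it depends on the unknown $\vb$. We replace $\vb$ by a noisy copy from a random list, and use the same copy throughout one run of the test. The noise this adds is governed by the matrix $(\tr\rho\,\Gb(\eb_i,\eb_j))_{ij}$. These matrices form a set of small Gaussian width, so we can guess an approximation and subtract it. The subtracted matrix has small nuclear norm, and therefore contributes only a linear form in a short feature vector.

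\subsection{Results}

Let $\mathcal L_\cD(K,t)$ be the class of functions $\Phi(\ell_1(\xb),\dots,\ell_K(\xb))$, where each $\ell_j$ is affine with $\EE_\cD\,\ell_j(\xb)^2\le1$, and $\Phi:\RR^K\to[-1,1]$ is $t$-Lipschitz in each coordinate.

\begin{theorem}\label{thm:main}
Let $c_0=10^{-6}$ and $1\le K,t,1/\epsilon\le n^{c_0}$. There is an algorithm that, for every distribution $\cD$ on $\RR^n\times\{\pm1\}$, uses $\exp(n^{1/2-c_0})\poly(\log(2/\delta))$ samples and time, and with probability at least $1-\delta$ outputs $h$ with
\[
\PP_\cD[h(\xb)\ne y]\le\inf_{f\in\mathcal L_\cD(K,t)}\tfrac12\,\EE_\cD|y-f(\xb)|+\epsilon .
\]
The hypothesis can be evaluated within the same time bound.
\end{theorem}

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ for which the following guarantees can be achieved with probability $0.99$. In (a)--(c), $\epsilon\ge n^{-c}$.
\begin{enumerate}
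\item[(a)] On $\{\pm1\}^n$, if $\mathrm{Cov}(\xb)\preceq n^c\Ib$ and $\sigma\ge n^{-c}$, arbitrary Boolean functions of $n^c$ halfspaces are learnable to error $\opt_\sigma+\epsilon$ in time $\exp(n^{1/2-c})$.
\item[(b)] On $\RR^n$, the same holds for all measurable concepts that depend on a subspace of dimension at most $n^c$.
\item[(c)] Under every distribution, error $\inf_\ell\PP[y\ell(\xb)\le n^{-c}\sqrt{\mathrm{Var}\,\ell(\xb)}\,]+\epsilon$ is achievable in time $\exp(n^{1/2-c})$, where $\ell$ ranges over affine functions of finite variance. If $\ell$ ranges over quadratic polynomials of finite variance, the time is $\exp(n^{1-c})$.
\item[(d)] On the unit ball of $\RR^d$, for small $\gamma$ and $\epsilon\ge\gamma^c$, error $\inf_\wb\PP[y\langle\wb,\xb\rangle\le\gamma]+\epsilon$ is achievable in time $\poly(d)\exp(\gamma^{-1+c})$. Here $\wb$ ranges over unit vectors with $\mathrm{Var}\langle\wb,\xb\rangle\le\gamma^{2-2c}$.
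\end{enumerate}
\end{corollary}

For quadratic thresholds on the cube, lifting to the monomials and applying the kernel method gives $2^{\tO(n)}$, which is no better than brute force. The next proposition shows that fixed features cannot give (a), even for a majority.

\begin{proposition}\label{prop:lower}
Fix $\sigma\in(0,1/2)$. There is $\epsilon_0>0$ such that the following holds for all large odd $n$. For $\wb\in\{\pm1\}^n$, let $f_\wb(\xb)=\EE_\zb\sign\langle\wb,\xb\odot\zb\rangle$. There are distributions $\mu_\wb$ on $\{\pm1\}^n$ with $\EE\xb\xb^\top\preceq2\Ib$ such that:
\begin{enumerate}
\item every polynomial within $\epsilon_0$ of $f_\wb$ in $L_1(\mu_\wb)$ has degree $\Omega(\sqrt n)$;
\item for every map $\Gamma$ from the cube to the unit ball of a Hilbert space, there is a $\wb$ for which every function $\langle\beta,\Gamma(\cdot)\rangle$ within $\epsilon_0$ of $f_\wb$ in $L_1(\mu_\wb)$ has $\|\beta\|\ge2^{\Omega(\sqrt n)}$.
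\end{enumerate}
\end{proposition}

Table~\ref{tab} compares the upper bounds.

\begin{table}[h]
\centering\small
\caption{Agnostic learning of a halfspace, with accuracy, noise and distribution parameters fixed.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Domain & Marginal & Benchmark & Time\\\midrule
\citet{ckkms} & $\RR^n$ & Strictly sub-exp. & $\opt_\sigma$ & $\poly(n)$\\
\citet{km} & $\{\pm1\}^n$ & Strictly sub-exp. & $\opt_\sigma$ & $\poly(n)$\\
\citet{eh} & $\{\pm1\}^n$ & Arbitrary & $\opt$ & $2^{O(n/\log\log n)}$\\
\citet{sss} & $\RR^n$ & Bounded covariance & Margin error & $\exp(\tO(\sqrt n))$\\
\textbf{This work} & Both & Bounded covariance & $\opt_\sigma$, margin error & $\exp(n^{1/2-c})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Open Problems}

A covariance bound is enough to learn functions of halfspaces in the smoothed agnostic model with an exponent below $1/2$. Heavy tails obstruct polynomial approximation, but they also force structure in the data that a learner can use.

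The true complexity remains open. We know of no superpolynomial lower bound for constant $\sigma$, $\epsilon$ and covariance. A second problem is to remove the variance condition in Corollary~\ref{cor:main}(d). Our decomposition still applies when the variance is large, but its light-tailed part then needs a polynomial of high degree. It would be enough to show that a large light-tailed part prevents the whole linear form from concentrating near the threshold. We have not been able to prove this.

\appendix

\section{Incoherence, Levels and Moment Bounds}\label{app:levels}

Fix a standard configuration. Recall that $\sqrt n=R^{10000}$ and $k=\lceil R^{14}\rceil$. We use the parameters
\begin{gather*}
L=\lceil k\log_2n\rceil,\qquad J=2L,\qquad\Lambda=R^{36}\sqrt n,\qquad H=R^{100},\qquad u=H^5,\\
d_1=\lfloor\log_2(\sqrt n/R^{80})\rfloor,\qquad d_2=\lceil\log_2(R^{42}\sqrt n)\rceil,\qquad d_0=d_2-d_1 .
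\end{gather*}
Thus $J=\tO(R^{14})$, $2^{d_0}\le4R^{122}$ and $d_0<d_1<d_2<L$.

\subsection{An Incoherent Copy}

\begin{lemma}\label{lm:incoherent}
One can compute $\bb:\Omega\to\RR^n$ with the following properties, where $\kappa(\omega,\omega')=\langle\bb(\omega),\bb(\omega')\rangle/\Lambda$. We have $\EE\,\bb\bb^\top\preceq\Ib$. For every $\omega$, we have $\|\bb(\omega)\|^2\le n$, $\EE_{\omega'}\kappa(\omega,\omega')^{2J}\le1$, and
\begin{equation}\label{eq:stationary}
\xb(\omega)=\bb(\omega)+\frac n\Lambda\,\EE_{\omega'}\big[\kappa(\omega,\omega')^{2J-1}\bb(\omega')\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bb$ minimize $\frac12\EE\|\xb-\bb\|^2+\frac n{4J}\EE_{\omega,\omega'}\kappa^{2J}$. To see that this is a convex program, put $\nu(\bb)=\|\langle\bb(\omega),\bb(\omega')\rangle\|_{2J}^{1/2}$. We have
\[
\EE\langle\bb_1(\omega),\bb_2(\omega')\rangle^{2J}=\big\langle\EE\,\bb_1^{\otimes2J},\EE\,\bb_2^{\otimes2J}\big\rangle\le\nu(\bb_1)^{2J}\nu(\bb_2)^{2J}.
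\]
Expanding the inner product now gives $\nu(\bb_1+\bb_2)^2\le(\nu(\bb_1)+\nu(\bb_2))^2$. So $\nu$ is a seminorm and $\nu^{4J}$ is convex.

Equation~\eqref{eq:stationary} says that the gradient vanishes. Its inner product with $\bb(\omega)$ gives $\langle\xb,\bb\rangle=\|\bb\|^2+n\EE_{\omega'}\kappa^{2J}$. This implies $\|\bb\|\le\|\xb\|$ and $\EE_{\omega'}\kappa^{2J}\le1$. Finally, $\kappa^{2J-1}$ is a PSD kernel. By \eqref{eq:stationary}, $\langle\wb,\xb\rangle$ is the image of $\langle\wb,\bb\rangle$ under the identity plus a PSD operator. Hence $\|\langle\wb,\bb\rangle\|_2\le\|\langle\wb,\xb\rangle\|_2\le\|\wb\|$ for all $\wb$.
\end{proof}

\subsection{Levels}

Let $X_\pb$ be the operator on $\RR^\Omega$ that multiplies by $\langle\pb,\bb\rangle$, and let $X_i=X_{\eb_i}$. These operators are symmetric and commute. The map $\cM(S)=\sum_iX_iSX_i$ preserves the PSD order, and $\cM(I)\preceq nI$. We identify a kernel $S(\omega,\omega')$ with the operator $\psi\mapsto\EE_{\omega'}S(\cdot,\omega')\psi(\omega')$. Then $\cM$ multiplies kernels by $\Lambda\kappa$.

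Let $\varrho$ be the PSD operator with kernel $\sum_{l=0}^{J-1}(\kappa/2)^l$, where powers are pointwise, and put $\tilde\varrho=\varrho+2^{-J}I$. By Lemma~\ref{lm:incoherent}, $\|\kappa(\omega,\cdot)^l\|_2\le1$ for $l\le J$. Therefore $\|\varrho(\omega,\cdot)\|_2\le2$, $\|\varrho\|_F\le2$, and
\begin{equation}\label{eq:schur}
\cM(\varrho)=2\Lambda\sum_{l=1}^{J}(\kappa/2)^l\preceq2\Lambda\tilde\varrho .
\end{equation}
For $0\le a<J$, let $\Pi_a$ project onto the eigenvectors of $\varrho$ with eigenvalue in $(2^{-a},2^{1-a}]$. Let $\Pi_J$ project onto the remaining eigenvectors. We call the range of $\Pi_a$ \emph{level $a$}. We write $\Pi_{\le a}$, $\Pi_{>a}$ and so on for sums of these projectors, and $\Pi=\Pi_{\le L}$.

\begin{lemma}\label{lm:levels}
The rank of $\Pi_{<J}$ is at most $4^J$. For $a<J$, $a'\le J$, $\|\psi\|_2\le1$ and $\|\pb\|\le1$,
\begin{equation}\label{eq:transition}
\|\Pi_{\le a}X_\pb\Pi_{\ge a'}\psi\|_2^2\le\sum_i\|\Pi_{\le a}X_i\Pi_{\ge a'}\psi\|_2^2\le6\Lambda\,2^{a-a'} .
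\end{equation}
For every $\pb$, we also have $\|X_\pb\Pi\|\le2\|\langle\pb,\bb\rangle\|_{2J}$.
\end{lemma}

\begin{proof}
The rank bound follows from $\|\varrho\|_F\le2$. The first inequality in \eqref{eq:transition} is Cauchy--Schwarz. For the second, $\Pi_{\le a}\preceq2^a\varrho$, so $\cM(\Pi_{\le a})\preceq2^{a+1}\Lambda\tilde\varrho$. On the levels from $a'$ upwards, $\tilde\varrho\preceq3\cdot2^{-a'}I$.

A unit vector $\psi$ in the range of $\Pi$ equals $\varrho\phi$ with $\|\phi\|_2\le2^L$, so $\|\psi\|_\infty\le2^{L+1}$. Jensen's inequality for the density $\psi^2$ gives $\EE f^2\psi^2\le(\EE f^{2J}\psi^2)^{1/J}\le4\|f\|_{2J}^2$. Take $f=\langle\pb,\bb\rangle$.
\end{proof}

\subsection{Two Families of Matrices}

For $a,a'\le L$ with $|a-a'|\le d_0$, let $m=\max(a,a')$ and define a map from level $a$ to level $a'$ by
\[
G^{a,a'}(\pb,\qb)=\Pi_{a'}\big(X_\pb\Pi_{>m}X_\qb-X_\qb\Pi_{\le m}X_\pb\big)\Pi_a .
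\]
Subtracting $G^{a,a'}(\qb,\pb)$ leaves $\Pi_{a'}(X_\pb X_\qb-X_\qb X_\pb)\Pi_a=0$. Hence
\begin{equation}\label{eq:symmetry}
G^{a,a'}(\pb,\qb)=G^{a,a'}(\qb,\pb),\qquad G^{a,a'}(\pb,\qb)^\top=G^{a',a}(\pb,\qb).
\end{equation}
In orthonormal bases of the levels, define
\[
\Wb(\pb)=R^3\!\!\bigoplus_{\substack{a,a'<J\\|a-a'|<d_1}}\!\!\dil(\Pi_{a'}X_\pb\Pi_a),\qquad
\Gb(\pb,\qb)=R^{-9}\!\!\bigoplus_{\substack{a,a'\le L\\|a-a'|\le d_0}}\!\!\dil\big(G^{a,a'}(\pb,\qb)\big).
\]
These matrices are symmetric, have dimension $2^{O(J)}$, and have spectra symmetric about zero. For a density matrix $\rho$, let $\Bb(\rho)$ be the symmetric $n\times n$ matrix with entries $\tr\rho\,\Gb(\eb_i,\eb_j)$.

\begin{lemma}\label{lm:matrices}
We have $\|\Wb(\pb)\|\le n^{0.3}\|\pb\|$ and
\[
\sum_i\Wb(\eb_i)^2\preceq\frac{6n}{R^{38}}\Ib,\qquad\sum_{i,j}\Gb(\eb_i,\eb_j)^2\preceq\frac{H^2n}4\Ib,\qquad\|\Bb(\rho)\|_*\le\frac n{R^9}.
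\]
\end{lemma}

\begin{proof}
Either a block $\Pi_{a'}X_\pb\Pi_a$ or its transpose does not raise the level. So \eqref{eq:transition} gives $\|\Wb(\pb)\|\le R^3\sqrt{6\Lambda}\,\|\pb\|$. It also gives $\sum_i\Wb(\eb_i)^2\preceq6R^6\Lambda2^{d_1}\Ib$. These imply the two claims about $\Wb$.

Let $\psi$ be a unit vector in level $a$, and let $Q$ be $\Pi_{>m}$ or $\Pi_{\le m}$. Since $Q\tilde\varrho Q\preceq\tilde\varrho$, two applications of \eqref{eq:schur} give
\[
\sum_{i,j}\|\Pi_{a'}X_iQX_j\psi\|_2^2\le2^{a'+1}\Lambda\langle\psi,\cM(\tilde\varrho)\psi\rangle\le2^{a'+1}\Lambda\big(6\Lambda2^{-a}+n2^{-J}\big)\le14\Lambda^22^{d_0}.
\]
This is $O(R^{194}n)$. By \eqref{eq:symmetry}, the transposed blocks satisfy the same bound. This proves the claim about $\Gb$.

For $\psi$ in level $a$ and $\psi'$ in level $a'$,
\[
\langle\psi',G^{a,a'}(\eb_i,\eb_j)\psi\rangle=\langle\Pi_{>m}X_i\psi',\Pi_{>m}X_j\psi\rangle-\langle\Pi_{\le m}X_j\psi',\Pi_{\le m}X_i\psi\rangle .
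\]
Use $\|S^\top S'\|_*\le\|S\|_F\|S'\|_F$ on each term, followed by Cauchy--Schwarz and $\cM(I)\preceq nI$. The displayed matrix then has nuclear norm at most $n\|\psi\|_2\|\psi'\|_2$. Summing over blocks proves the last claim when $\rho$ has rank one, and convexity gives the general case.
\end{proof}

\subsection{Tame Directions Have Light Tails}

Call $\vb$ \emph{tame} if $\|\vb\|\le1$, $\|\Wb(\vb)\|\le1$ and $\|\Gb(\vb,\vb)\|\le1$.

\begin{lemma}\label{lm:tame}
If $\vb$ is tame, then $\|\langle\vb,\bb\rangle\|_{2k}\le R^{12}$. Moreover,
\[
\sum_i\Gb(\eb_i,\vb)^2\preceq\frac{H^2\sqrt n}4\Ib,\qquad\|\Gb(\pb,\vb)\|\le4R^3\|\langle\pb,\bb\rangle\|_{2J}\quad\text{for all }\pb .
\]
\end{lemma}

\begin{proof}
Let $M=X_\vb$. Let $A^\top$ be the sum of the blocks $\Pi_{a'}M\Pi_a$ with $a'<J$ and $d_1\le a'-a\le d_2$, and put $N=M-A-A^\top$. Fix $a\le L$. The blocks of $N\Pi_a$ with $|a'-a|<d_1$ have norm at most $R^{-3}$, since $\|\Wb(\vb)\|\le1$. The others change the level by more than $d_2$. By \eqref{eq:transition},
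\[
\|N\Pi_a\|^2\le\nu^2:=2d_1R^{-6}+12\Lambda2^{-d_2}=\tO(R^{-6}).
\]

Put $\alpha_l=\|A^\top\Pi_{\le l}\|$, $\alpha_{-1}=0$ and $\alpha=\alpha_L$. Since $A$ lowers the level, $\|A\Pi_{\le l}\|\le\|\Pi_{\le l-1}A\|=\alpha_{l-1}$. Let $a,a'\le L$ with $|a-a'|\le d_0$. Because $d_0<d_1$, the operator $A^\top$ maps levels $a$ and $a'$ above $m=\max(a,a')$, while $A$ maps them below $m$. Substitute $M=A+A^\top+N$ in
\[
G^{a,a'}(\vb,\vb)=\Pi_{a'}M(\Pi_{>m}-\Pi_{\le m})M\Pi_a .
\]
The terms without $N$ add up to $\Pi_{a'}(AA^\top-A^\top A)\Pi_a$. The other terms have total norm at most $4\alpha\nu+\nu^2$. Also $\|G^{a,a'}(\vb,\vb)\|\le R^9$, and $AA^\top-A^\top A$ has no blocks with $|a-a'|>d_0$. Consequently
\[
\|\Pi(AA^\top-A^\top A)\Pi\|\le\tau:=(2d_0+1)(R^9+4\alpha\nu+\nu^2).
\]
For a unit vector $\psi$ in the range of $\Pi_{\le l}$, with $l\le L$, this gives $\|A^\top\psi\|_2^2\le\|A\psi\|_2^2+\tau$. Hence $\alpha_l^2\le\alpha_{l-1}^2+\tau$ and $\alpha^2\le(L+1)\tau$. Solving for $\alpha$ yields $\alpha=\tO(\sqrt{LR^9}+L\nu)=\tO(R^{11.5})$. Therefore
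\[
\beta:=\|M\Pi\|\le2\alpha+\sqrt{L+1}\,\nu\le R^{12}-1 .
\]

Let $Z=\langle\vb,\bb\rangle$ and $l<k$. As kernels, $Z(\omega)^lZ(\omega')^l\preceq(\Lambda\kappa)^l\preceq n^l\varrho$. So $\|\Pi_{>L}Z^l\|_2^2\le n^l2^{-L}\le1/n$. Since $\|M\|\le\sqrt n$, we obtain $\|Z^{l+1}\|_2\le\beta\|Z^l\|_2+1$. By induction $\|Z^k\|_2\le(\beta+1)^k$, which is the moment bound.

For a unit vector $\psi$ in level $a$, \eqref{eq:transition} gives
\[
\sum_i\|\Pi_{a'}X_i\Pi_{>m}M\psi\|_2^2\le6\Lambda\beta^2,\qquad\sum_i\|\Pi_{a'}M\Pi_{\le m}X_i\psi\|_2^2\le6\Lambda2^{d_0}\beta^2 .
\]
Both are $O(R^{182}\sqrt n)$. By \eqref{eq:symmetry}, the transposed blocks have the same form, so the bound on $\sum_i\Gb(\eb_i,\vb)^2$ follows. Finally, $\|G^{a,a'}(\pb,\vb)\|\le2\beta\|X_\pb\Pi\|$, and Lemma~\ref{lm:levels} gives the last claim.
\end{proof}

\begin{lemma}\label{lm:split}
For every $\wb$ in the unit ball, there are a tame $\vb$ with $\|\wb-\vb\|\le1$ and density matrices $\rho_1,\rho$ such that
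\[
\langle\wb-\vb,\pb\rangle=\tr\rho_1\Wb(\pb)+\tr\rho\,\Gb(\pb,\vb)\qquad\text{for all }\pb\in\RR^n .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:nearest} to the forms $\psi^\top\Wb(\vb)\psi$ and $\psi^\top\Gb(\vb,\vb)\psi$, where $\psi$ ranges over unit vectors. The resulting $\vb$ is tame because the spectra are symmetric. By \eqref{eq:symmetry}, the derivative of the second form in direction $\pb$ is $2\psi^\top\Gb(\pb,\vb)\psi$. This gives the identity with PSD matrices of trace at most $1/2$. Since $\Wb$ and $\Gb$ are traceless, we can add multiples of the identity to make both traces one.
\end{proof}

\section{Proof of Theorem~\ref{thm:decomp}}

The algorithm computes $\bb$, $\Wb$ and $\Gb$, none of which depends on $\wb$. For the analysis, fix $\wb$ and take $\vb,\rho_1,\rho$ from Lemma~\ref{lm:split}. Write $\Bb=\Bb(\rho)$.

\subsection{Guessing the Matrix \texorpdfstring{$\Bb$}{B}}

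Let $\cK$ be the compact convex set of all matrices $\Bb(\rho')$ with $\rho'$ a density matrix. Projection onto $\cK$ in Frobenius norm is a semidefinite program. By Lemma~\ref{lm:matrices}, $\|\Bb\|_F\le H\sqrt n$. Let $\gb$ be a standard Gaussian in $\RR^{n\times n}$. Lemmas~\ref{lm:tropp} and~\ref{lm:matrices} give
\[
\EE\sup_{\Bb'\in\cK}\langle\gb,\Bb'\rangle\le\EE\Big\|\sum_{i,j}g_{ij}\Gb(\eb_i,\eb_j)\Big\|\le H^2\sqrt n .
\]
If $\hat\Bb$ is the projection of $\Bb+s_0\gb$ onto $\cK$, then $\|\hat\Bb-\Bb\|_F^2\le s_0\langle\gb,\hat\Bb-\Bb\rangle$. Take $s_0=\sqrt n/(2H^2u^8)$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:net}
\|\hat\Bb-\Bb\|_F^2\le n/u^8 .
\end{equation}
We have $\|\Bb\|_F^2/s_0^2\le I:=4H^{86}$. The algorithm draws $\lceil ne^{3I}\rceil\le2^{\sqrt n/R^3}$ independent copies of $s_0\gb$ and projects each onto $\cK$. By Lemma~\ref{lm:guess}, one of the projections satisfies \eqref{eq:net} with probability $1-e^{-\Omega(n)}$. The algorithm builds one tuple of guards for each projection. We analyze a projection $\hat\Bb$ that satisfies \eqref{eq:net}.

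Let $\Pb$ project onto the eigenvectors of $\hat\Bb$ with eigenvalue in $[-1,1]$. Since $\|\hat\Bb\|_*\le n/R^9$, both the rank of $\Ib-\Pb$ and $\|\hat\Bb\Pb\|_F^2$ are at most $n/R^9$. Define
\[
\bar\bb(\omega)=\begin{cases}\Pb\bb(\omega)&\text{if }\|\langle\Pb\bb(\omega),\bb(\cdot)\rangle\|_{2J}\le2\Lambda,\\ \mathbf 0&\text{otherwise.}\end{cases}
\]
The second case has probability at most $4^{-J}$, because
\[
\EE\langle\Pb\bb(\omega),\bb(\omega')\rangle^{2J}=\|\Pb^{\otimes2J}\EE\,\bb^{\otimes2J}\|^2\le\|\EE\,\bb^{\otimes2J}\|^2\le\Lambda^{2J}.
\]
It follows that
\begin{equation}\label{eq:bbar}
\|\bar\bb\|^2\le n,\qquad\EE\,\bar\bb\bar\bb^\top\preceq\Ib,\qquad\EE\|\bb-\bar\bb\|^2\le\frac{2n}{R^9},\qquad\EE\|\hat\Bb\bar\bb\|^2\le\frac n{R^9}.
\end{equation}
Put $\Cb_\omega(\qb)=\Gb(\bar\bb(\omega),\qb)-\langle\qb,\hat\Bb\bar\bb(\omega)\rangle\Ib$. Lemma~\ref{lm:split}, with $\pb=\bar\bb(\omega)$, gives
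\[
\langle\wb,\xb\rangle=\langle\vb,\bb\rangle
+\underbrace{\langle\wb,\xb-\bb\rangle}_{F^{(1)}}
+\underbrace{\langle\wb-\vb,\bb-\bar\bb\rangle+\langle\vb,\hat\Bb\bar\bb\rangle}_{F^{(2)}}
+\underbrace{\tr\rho_1\Wb(\bar\bb)}_{F^{(3)}}
+\underbrace{\tr\rho\,\Cb_\omega(\vb)}_{F^{(4)}} .
\]
The first term has the required moment bound by Lemma~\ref{lm:tame}. We now guard the others. In each case, the spaces and the number $\Delta$ will not depend on $\wb,\vb,\rho_1$ or $\rho$.

\subsection{Guarding the First Three Terms}

\textbf{The term $F^{(1)}$.} Let $f=\langle\wb,\bb\rangle$. Split it as $f_0=f\cdot\mathbf 1\{|f|\le1\}$ and $f_l=f\cdot\mathbf 1\{2^{l-1}<|f|\le2^l\}$ for $l\ge1$ with $2^l\le2\sqrt n$. Since $\|f\|_2\le1$, we have $\|f_l\|_1\le2^{1-l}$. By \eqref{eq:stationary}, $F^{(1)}$ is the sum of the functions $\frac n\Lambda\EE_{\omega'}[\kappa^{2J-1}f_l(\omega')]$. The $l$-th one is bounded in absolute value by
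\[
\theta_l(\omega)=\frac n\Lambda\,\EE_{\omega'}\big[(1+\kappa(\omega,\omega')^{2J})\,|f_l(\omega')|\big].
\]
By Lemma~\ref{lm:incoherent} and the symmetry of $\kappa$, we have $\theta_l\le2^{l+1}n/\Lambda\le4n/R^{36}$ and $\EE\theta_l\le2^{2-l}n/\Lambda$. Both functions are polynomials of degree at most $2J$ in $\bb(\omega)$, so they lie in a known space of size $\tO(R^{14})$. Lemma~\ref{lm:majorant} gives the price
\[
\tO(R^{14})\cdot\big(Rn/\Lambda+\sqrt{n/R^{36}}\big)=\tO(\sqrt n/R^4).
\]

\textbf{The term $F^{(2)}$.} It is linear in the coordinates of $\bb-\bar\bb$ and $\hat\Bb\bar\bb$. It is bounded in absolute value by the known function $r=\|\bb-\bar\bb\|+\|\hat\Bb\bar\bb\|\le2\sqrt n$, and $\EE r^2\le6n/R^9$ by \eqref{eq:bbar}. Take $\Delta=\sqrt n/R^4$ and $T=\mathbf 1\{r\le\Delta\}$. Then $\PP[T=0]\le6/R$, and the price is $O(\Delta\log n)$.

\textbf{The term $F^{(3)}$.} Let $\Sb=\Wb(\bar\bb(\omega))$ and $s_1=\sqrt{6n}/R^{19}$. By \eqref{eq:second} and Lemma~\ref{lm:matrices}, $\EE\tr\rho_1\Sb^2\le s_1^2$ and $\|\Sb\|\le n^{0.8}$. Split $\Sb=\sum_l\Sb_l$ spectrally. Here $\Sb_0$ keeps the eigenvalues of magnitude at most $s_1$, and $\Sb_l$ keeps those of magnitude in $(2^{l-1}s_1,2^ls_1]$, for $2^ls_1\le2n^{0.8}$. The function $\tr\rho_1\Sb_l$ is bounded in absolute value by $\tr\rho_1|\Sb_l|$, which has maximum at most $2^ls_1$ and mean at most $2^{1-l}s_1$. Both lie in the span of the entries of $\Sb_l$ and $|\Sb_l|$, a space of size $O(J)$. Lemma~\ref{lm:majorant} gives the price $O(J)\cdot(Rs_1+n^{0.4})=\tO(\sqrt n/R^4)$.

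\subsection{Guarding the Commutator Term}

We drop the subscript $\omega$. Let $\Vb=\sum_j\Cb(\eb_j)^2$ and $\zeta=(\tr\rho\,\Cb(\eb_j))_j=(\Bb-\hat\Bb)\bar\bb$. We claim that
\begin{equation}\label{eq:four}
\|\Cb(\vb)\|\le H\sqrt n,\qquad\EE\|\Cb(\vb)\|_\rho^2\le H^2\sqrt n,\qquad\EE\tr\rho\Vb\le H^2n,\qquad\EE\|\zeta\|^2\le n/u^8 .
\end{equation}
The first bound follows from Lemma~\ref{lm:tame}, the definition of $\bar\bb$, and $\|\hat\Bb\Pb\|\le1$. The second follows from \eqref{eq:second}, Lemma~\ref{lm:tame}, and $\EE\langle\vb,\hat\Bb\bar\bb\rangle^2\le1$. The third follows from \eqref{eq:second}, Lemma~\ref{lm:matrices} and \eqref{eq:bbar}. The fourth follows from \eqref{eq:net}.

\textbf{Truncation.} Let $\Qb=\Qb_\omega$ project onto the eigenvectors of $\Vb$ with eigenvalue at most $u^8n$, and let $\Qb^\perp=\Ib-\Qb$. Then
\[
\pi:=\tr\rho\Qb^\perp\le\frac{\tr\rho\Vb}{u^8n}.
\]
Put $\Sb(\qb)=\Qb\Cb(\qb)\Qb$ and $F=\tr\rho\,\Sb(\vb)$. For any matrix $\Cb$, we have $\Cb-\Qb\Cb\Qb=\Qb^\perp\Cb+\Cb\Qb^\perp-\Qb^\perp\Cb\Qb^\perp$. Hence
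\[
|F^{(4)}-F|\le2\sqrt\pi\,\|\Cb(\vb)\|_\rho+H\sqrt n\,\pi\le\theta:=\frac{\|\Cb(\vb)\|_\rho^2}{H\sqrt n}+2H\sqrt n\,\pi .
\]
The functions $F$, $F^{(4)}$ and $\theta$ lie in the span of the entries of $\Qb^\perp$, $\Cb(\eb_j)$, $\Sb(\eb_j)$ and $\Cb(\eb_i)\Cb(\eb_j)$. This space has size $O(J)$. By \eqref{eq:four}, $\theta\le3H\sqrt n$ and $\EE\theta\le3H^3\sqrt n/u^8$. So Lemma~\ref{lm:majorant} guards $F^{(4)}-F$ at price $O(H^3\sqrt n/u^4)$. It remains to guard $F$.

\textbf{A noisy copy of $\vb$.} Let $\qb=\vb+\gb/u^3$, where $\gb\sim\mathcal N(\mathbf 0,\Ib_n)$, and set
\[
\Delta=H^4\sqrt n/u^7,\qquad s=H^2\sqrt n/u^3,\qquad\Theta=H^2u\sqrt n .
\]
With $\zeta'=(\tr\rho\,\Sb(\eb_j))_j$, we have
\begin{equation}\label{eq:noise}
\tr\rho\,\Sb(\qb)=F+\langle\zeta',\gb\rangle/u^3 .
\end{equation}
Call $\omega$ \emph{good} if $\|\Cb(\vb)\|_\rho^2\le H^3\sqrt n$, $\tr\rho\Vb\le H^3n$ and $\|\zeta\|^2\le Hn/u^8$. By \eqref{eq:four}, at most a $3/H$ fraction of the points are not good. At a good point, $\pi\le H^3/u^8$. We show that each of the following events then has probability $1-O(1/H)$ over $\gb$.

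\begin{enumerate}
\item \emph{$|\tr\rho\,\Sb(\qb)|\le\Delta/2$.} First, $|F|\le\|\Cb(\vb)\|_\rho+\theta\le\sqrt n/u^7$. Next, use $\Cb-\Qb\Cb\Qb=\Qb^\perp\Cb+\Qb\Cb\Qb^\perp$ and Cauchy--Schwarz to get
\[
|\zeta_j-\zeta'_j|\le\sqrt\pi\,\big(\|\Cb(\eb_j)\|_\rho+\|\Cb(\eb_j)\Qb\|_\rho\big).
\]
Since $\Qb\Vb\Qb\preceq\Vb$, this gives $\|\zeta'\|\le\|\zeta\|+2\sqrt{\pi\tr\rho\Vb}\le3H^3\sqrt n/u^4$. So the noise in \eqref{eq:noise} has standard deviation at most $3\Delta/H$.

\item \emph{$\|\Sb(\qb)\|_\rho\le s$.} We have $\|\Sb(\vb)\|_\rho\le\|\Cb(\vb)\|_\rho+H\sqrt{n\pi}\le\sqrt n/u^3$. Also $\EE_\gb\|\Sb(\gb)\|_\rho^2\le\tr\rho\Vb\le H^3n$. So $\EE_\gb\|\Sb(\qb)\|_\rho^2\le2s^2/H$.

\item \emph{$\|\Sb(\qb)\|\le\Theta$.} We have $\sum_j\Sb(\eb_j)^2\preceq\Qb\Vb\Qb\preceq u^8n\Ib$. By Lemma~\ref{lm:tropp}, $\EE_\gb\|\Sb(\qb)\|\le H\sqrt n+Hu\sqrt n\le2\Theta/H$.
\end{enumerate}

\textbf{The test.} Let $\chi$ equal $1$ on $[0,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between. Since $\Delta\le s$, the function
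\[
(s_+,s_-)\mapsto\chi\Big(\frac{|s_+^2-s_-^2|}\Delta\Big)\,\chi\Big(\frac{s_+^2+s_-^2}{2s}\Big)
\]
is $O(\sqrt s/\Delta)$-Lipschitz. By Lemma~\ref{lm:jackson}, on $[-\sqrt\Theta,\sqrt\Theta]^2$ it is within $0.01$ of a $[0,1]$-valued polynomial $p(s_+^2,s_-^2)$ of degree $D=O(\sqrt{s\Theta}/\Delta)$. Let $\Sb(\qb)_+$ and $\Sb(\qb)_-$ be the positive and negative parts of $\Sb(\qb)$, and define
\[
T_\qb(\omega)=\mathbf 1\{\|\Sb(\qb)\|\le\Theta\}\cdot p\big(\tr\rho\,\Sb(\qb)_+,\ \tr\rho\,\Sb(\qb)_-\big).
\]
This is an indicator times a polynomial of degree $D$ in the entries of $\Sb(\qb)_\pm$. So $T_\qb$ lies in a space $\cT_\qb$ of size $O(JD)$ that can be computed from $\qb$.

The two arguments of $p$ have difference $\tr\rho\,\Sb(\qb)$, and their sum is at most $\|\Sb(\qb)\|_\rho$. At a good point, the three events above therefore give $\EE_\qb T_\qb\ge0.98$. Now let $\omega$ be \emph{any} point with $|F|>\Delta$. The noise in \eqref{eq:noise} is symmetric, so $|\tr\rho\,\Sb(\qb)|>\Delta$ with probability at least $1/2$. Hence $\EE_\qb T_\qb\le0.51$.

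The algorithm draws a fresh list of $\lceil n^2e^{3u^6}\rceil$ vectors from $\mathcal N(\mathbf 0,\Ib/u^6)$. It lets $\cT$ be the sum of the spaces $\cT_\qb$ over this list. By Lemma~\ref{lm:guess}, with probability $1-e^{-\Omega(n)}$ the list contains $n^2$ independent samples from a law within total variation distance $e^{-u^6}$ of $\mathcal N(\vb,\Ib/u^6)$. Let $T\in\cT$ be the average of $T_\qb$ over these samples. By Hoeffding's inequality and $|\Omega|\le2^n$, with probability $1-e^{-\Omega(n)}$ we have $|T-\EE_\qb T_\qb|\le0.06$ at every point. Then $T$ satisfies Definition~\ref{def:guard}. The price of this guard is
\[
O\big(\Delta(u^6+JD)\big)=O\Big(\frac{H^4\sqrt n}u+\frac{JH^2\sqrt n}u\Big)=O(\sqrt n/H).
\]

We have used $O(\log n)$ guards, and every guarded function is bounded by $n$. Every space has an explicit spanning set of cardinality at most $2^{\sqrt n/R^3}$, which gives the running time. This proves Theorem~\ref{thm:decomp}. \qed

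\section{From Guards to Learning}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Let $\boldsymbol\ell=(\langle\wb_j,\xb\rangle)_{j\le K}$ and $B=\sqrt{K/\epsilon}$. Then $\boldsymbol\ell\in[-B,B]^K$ except with probability $\epsilon$. Extend $\Phi$ from this box by reflection to a $4B$-periodic function. Convolve it in each variable with a Jackson kernel of degree $O(KtB/\epsilon)$. This gives a trigonometric polynomial $\tilde\Phi(\boldsymbol\ell)=\sum_\xi c_\xi e^{i\langle\xi,\boldsymbol\ell\rangle}$ that takes values in $[-1,1]$ and is within $\epsilon$ of $\Phi$ on the box. Its frequencies satisfy $\|\xi\|_1=O(K^2t/\epsilon)\le R$, and $\sum_\xi|c_\xi|\le O(KtB/\epsilon)^K\le2^R$.

Apply Theorem~\ref{thm:decomp} to write $\ell_j=Z_j+\sum_lF_{jl}$, with $Z_j=\langle\vb_j,\bb\rangle$. Let $e_q(s)=\sum_{m<q}(is)^m/m!$, so that $|e_q(s)-e^{is}|\le|s|^q/q!$ for real $s$.

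Consider one piece $F=F_{jl}$, with threshold $\Delta$ and test $T$. Put $q=q_{jl}=\lceil6R\Delta\rceil$ and $a_{jl}=\PP[\mathrm{Bin}(r,T)\ge3r/4]$. This is a $[0,1]$-valued polynomial of degree $r$ in $T$. For some $r=O(q\log n)$, we have $a_{jl}\le n^{-3q}$ where $T\le0.6$, and $a_{jl}\ge1-1/n$ where $T\ge0.9$. The Taylor error of $e_q(\xi_jF)$ is at most $2^{-q}$ where $|F|\le\Delta$, and at most $n^{2q}$ everywhere. So at every point,
\begin{equation}\label{eq:guarded}
\big|a_{jl}\,e_q(\xi_jF)-a_{jl}\,e^{i\xi_jF}\big|\le2^{-6R}.
\end{equation}
Let $a=\prod_{j,l}a_{jl}$, and define
\[
p=\mathrm{Re}\sum_\xi c_\xi\,e_k\Big(\sum_j\xi_jZ_j\Big)\prod_{j,l}a_{jl}\,e_{q_{jl}}(\xi_jF_{jl}).
\]
By \eqref{eq:guarded}, each product over $j,l$ is uniformly within $2^{-5R}$ of $a\exp(i\sum_{j,l}\xi_jF_{jl})$. In particular, its modulus is at most $2$. Since $\|\sum_j\xi_jZ_j\|_k\le R^{13}\le k/R$, we get
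\[
\|p-a\,\tilde\Phi(\boldsymbol\ell)\|_1\le2^R\big(2(e/R)^k+2^{-5R}\big)\le\epsilon .
\]
Moreover, $\|1-a\|_1=\tO(K/R)\le\epsilon$ and $\|\tilde\Phi(\boldsymbol\ell)-\Phi(\boldsymbol\ell)\|_1\le3\epsilon$. This proves the error bound.

Each factor $a_{jl}e_q(\xi_jF_{jl})$ lies in the product of $q$ copies of its guard's first space and $r$ copies of the second. The size of this product is $\tO(R)$ times the price. The factor $e_k(\cdot)$ is a polynomial of degree less than $k$ in $\bb$. So, given the $K$ tuples of guards, $p$ lies in a known space of size $\tO(K\sqrt n/R^3)$. The algorithm outputs the sum of these spaces over all choices of $K$ tuples. This adds at most $K\sqrt n/R^3$ to the size, and the total is at most $\sqrt n/R^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We obtain excess error $O(\epsilon)$; dividing $\epsilon$ by a constant affects none of the estimates. Append a constant coordinate, so that affine functions become linear. Let $n'=\lceil(n+1)/\epsilon\rceil$, $m=(n')^{1/2-10^{-4}}$ and $N=\lceil4^m\rceil$.

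Draw $2N$ examples, indexed by $\Omega$, and let $\hat\Sigma$ be their empirical second moment matrix. Whiten the points on the range of $\hat\Sigma$. Replace by zero those whose squared norm then exceeds $n'$; they form at most an $\epsilon$ fraction. Padding with zero coordinates gives a standard configuration in dimension $n'$. Compute the space $\cU$ of Theorem~\ref{thm:approx}, with Lipschitz parameter $t'=t\sqrt{K/\epsilon}\le(n')^{1/200000}$. It has dimension at most $2^m$ and does not depend on the labels.

Choose a uniformly random set $S\subset\Omega$ of size $N$. Find $\hat p\in\cU$ minimizing $\sum_{\omega\in S}|y(\omega)-\hat p(\omega)|$. Predict $\sign(\hat p-\tau)$, where $\tau$ minimizes the error on $S$. As in \citet{kkms}, averaging over $\tau\in[-1,1]$ shows that the error on $S$ is at most half the mean of $|y-\hat p|$ on $S$.

Fix $f=\Phi(\ell_1,\dots,\ell_K)\in\mathcal L_\cD(K,t)$. With probability at least $1-\epsilon$, every $\ell_j$ has empirical second moment at most $K/\epsilon$. In whitened coordinates, $f$ is then a function of $K$ linear forms of norm at most one, and it is $t'$-Lipschitz in each. By Theorem~\ref{thm:approx}, with probability $1-O(\epsilon)$ some element of $\cU$ is within $7\epsilon$ of $f$ in $L_1(\Omega)$. This element does not depend on $S$. Hence the expected error on $S$ is at most $\frac12\EE|y-f|+O(\epsilon)$.

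The signs of elements of $\cU$ form a class of VC dimension at most $2^m$, which is fixed before $S$ is chosen. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the expected error on $\Omega\setminus S$ is larger by at most $O(\sqrt{2^m\log N/N})\le\epsilon$.

To define $h$, store the examples, the random coins, $S$, and a uniformly random index $\omega_0\notin S$. On input $\xb$, put $\xb$ in position $\omega_0$, rerun the procedure, and return its prediction at $\omega_0$. The label at $\omega_0$ is never used. So the expected population error of $h$ equals the expected error on $\Omega\setminus S$. By Markov's inequality, $h$ has error at most $\frac12\EE|y-f|+O(\epsilon)$ with probability $\Omega(\epsilon)$. We repeat the construction $O(\log(2/\delta)/\epsilon)$ times and keep the hypothesis that does best on fresh examples. The time per run is $2^{O(m)}$, and $m=o(n^{1/2-c_0})$.
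\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Let $\mathrm{clip}(s)=\max(-1,\min(1,s))$. In each part, we exhibit a comparator for Theorem~\ref{thm:main}. Its parameters are in the allowed range once $c$ is a small enough constant.

(a) Let $f$ be a Boolean function of the halfspaces $\sign(\langle\wb_j,\xb\rangle-\theta_j)$, $j\le K$, and let $\mathrm{Cov}(\xb)\preceq\lambda\Ib$ with $\lambda\ge1$. Put $m=\lceil C^2K^2/(\sigma\epsilon^2)\rceil$, with $C$ from Lemma~\ref{lm:kr}. If $\wb_j$ has at most $m$ nonzero entries, call all of them \emph{head} coordinates and leave this halfspace unchanged. Otherwise, choose $r_j>0$ with
\[
\sum_i\min(w_{ji}^2/r_j^2,1)=m .
\]
The head then consists of the at most $m$ coordinates with $|w_{ji}|\ge r_j$. The rest of $\wb_j$, its \emph{tail}, has norm at most $r_j\sqrt m$. Apply Lemma~\ref{lm:kr} to the nonzero summands, with lengths $\min(|w_{ji}|,r_j)$. For every $\xb$, it gives
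\[
\PP_\zb\big[|\langle\wb_j,\xb\odot\zb\rangle-\theta_j|\le r_j/2\big]\le C/\sqrt{\sigma m}\le\epsilon/K .
\]
In these halfspaces, replace $\sign(s)$ by $\mathrm{clip}(2s/r_j)$. Extend the outer Boolean function multilinearly, and call the result $\tilde f$. By averaging, some fixed $\zb_0$ satisfies
\[
\tfrac12\EE|y-\tilde f(\xb\odot\zb_0)|\le\PP[f(\xb\odot\zb)\ne y]+\epsilon .
\]
The function $\tilde f(\xb\odot\zb_0)$ depends on at most $Km$ head coordinates and $K$ tail forms. Center the $j$-th tail form and divide it by $r_j\sqrt{m\lambda}$, so that its second moment is at most one. Extend the dependence on the head coordinates multilinearly, after clipping them. This shows that the function belongs to $\mathcal L_\cD(K(m+1),2\sqrt{m\lambda})$.

(b) The function $\xb\mapsto\EE f(\xb+\sigma\gb)$ is $(1/\sigma)$-Lipschitz and depends on the same subspace as $f$. Half its $L_1$ distance to $y$ is the smoothed error of $f$. If the subspace has dimension $K$ and $\mathrm{Cov}(\xb)\preceq\lambda\Ib$, this function lies in $\mathcal L_\cD(K,\sqrt\lambda/\sigma)$.

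(c) If $\mathrm{Var}\,\ell>0$, the function $\mathrm{clip}(n^c\ell/\sqrt{\mathrm{Var}\,\ell})$ lies in $\mathcal L_\cD(1,n^c)$. It equals $y$ outside the stated margin event. If $\mathrm{Var}\,\ell=0$, use a constant. For quadratic polynomials, apply the theorem to the $O(n^2)$ monomials of degree at most two.

(d) Map the examples by a matrix $\mathbf Z\in\RR^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries, where $n=\lceil2000/(\gamma\epsilon)^2\rceil$. We have $\EE_{\mathbf Z}(\langle\mathbf Z\wb,\mathbf Z\xb\rangle-\langle\wb,\xb\rangle)^2\le2/n$. So, with probability $0.999$, the two linear forms are within $\gamma\epsilon$ in $L_2(\cD)$. Then $\mathrm{clip}(\langle\mathbf Z\wb,\mathbf Z\xb\rangle/\gamma)$ is within $\epsilon$ of $\mathrm{clip}(\langle\wb,\xb\rangle/\gamma)$ in $L_1$. It is a comparator in dimension $n$ with $K=1$ and $t\le2\gamma^{-c}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

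\begin{proof}
Let $r=\sqrt n/2$. Draw $s\in[-r,r]$ with density $\phi(s)\propto(1+s^2)^{-2}$, and then draw independent signs $x_i$ with means $sw_i/\sqrt n$. This defines $\mu_\wb$. Since $\EE s^2\le1$, we have $\EE\xb\xb^\top\preceq2\Ib$. The function $\bar f(s)=\EE[f_\wb(\xb)\mid s]$ does not depend on $\wb$. By the central limit theorem, it converges pointwise to $\mathrm{erf}((1-2\sigma)s/\sqrt2)$. So its distance in $L_1[-1,1]$ from the cubic polynomials is bounded below by a positive constant.

Let $\eta>0$ be a small constant, and let $d$ be the largest odd integer at most $\eta r$. We claim that, for some constant $\epsilon_0>0$, every univariate $p$ of degree at most $d$ satisfies
\begin{equation}\label{eq:uni}
\int|p-\bar f|\,\phi\ge2\epsilon_0 .
\end{equation}
We may assume that $\int|p|\phi\le2$. Write $p=q+s^4p_1$ with $\deg q\le3$. Put $Q=\int_{-1}^1|q|$ and $P=\max_{[-1,1]}|p_1|$, so that $Q\le O(1)+2P$.

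The function $\chi(s)=\sin(d\arcsin(s/r))/(ds/r)$ is a polynomial of degree $d-1$. It satisfies $|\chi(s)|\le\min(2,r/(d|s|))$ on $[-r,r]$, and $\chi\ge1/2$ on $[-1,1]$. For $|s|\ge1$, we have $|p_1|\le|p|/s^4+O(Q/|s|)$. Hence
\[
\int_{-r}^r|\chi p_1|=O\big(1+P+Q\log(1/\eta)\big).
\]
A trigonometric polynomial of degree $D$ is bounded by $2D+1$ times its mean absolute value. Apply this to $(\chi p_1)(r\cos\theta)\sin\theta$ to get $P\le O(\eta)\,(1+P+Q\log(1/\eta))$. For small $\eta$, it follows that $P=O(\eta\log(1/\eta))$. So $p$ is close to a cubic on $[-1,1]$, which proves \eqref{eq:uni}.

Conditioning a multivariate polynomial on $s$ gives a univariate polynomial of no larger degree. Thus \eqref{eq:uni} proves the first part.

For the second part, \eqref{eq:uni} and duality give a function $b$ with $|b|\le1$, $\int b\bar f\phi\ge2\epsilon_0$, and $\int b(s)s^l\phi(s)\,ds=0$ for $l\le d$. Define $\nu_\wb(g)=\EE[b(s)g(\xb)]$ under the construction of $\mu_\wb$. Expanding $\Gamma$ in the Fourier basis of the cube gives
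\[
\nu_\wb(\Gamma)=\sum_{S\subseteq[n]}m_{|S|}\,\hat\Gamma(S)\prod_{i\in S}w_i,\qquad m_l=\int b(s)\Big(\frac s{\sqrt n}\Big)^l\phi(s)\,ds .
\]
Every $m_l$ has magnitude at most $2^{-d}$. By Parseval's identity, $\|\nu_\wb(\Gamma)\|\le2^{-d}$ for some $\wb$. If $\langle\beta,\Gamma\rangle$ is within $\epsilon_0$ of $f_\wb$, then $\langle\beta,\nu_\wb(\Gamma)\rangle\ge\epsilon_0$. Hence $\|\beta\|\ge\epsilon_02^d$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}

\begin{lemma}\label{lm:majorant}
Let $\cU$ be a feature space of size at most $m$, where $m\ge1$. Let $\Theta\le n$, $\mu\ge0$ and $\Delta=2(R\mu+1)$. There is a guard of price $O(m(\Delta+\sqrt{\Theta\Delta}))$, depending only on $\cU$, $\Theta$ and $\mu$, with the following property. It guards every $F\in\cU$ for which some $\theta\in\cU$ satisfies $|F|\le\theta\le\Theta$ and $\EE\theta\le\mu$.
\end{lemma}

\begin{proof}
Take an even, $[0,1]$-valued, $O(1/\sqrt\Delta)$-Lipschitz function that equals $1$ when $s^2\le\Delta/2$ and $0$ when $s^2\ge\Delta$. By Lemma~\ref{lm:jackson}, on $[-\sqrt\Theta,\sqrt\Theta]$ it is within $0.01$ of a $[0,1]$-valued polynomial $p(s^2)$ of degree $D=O(1+\sqrt{\Theta/\Delta})$. Let $\cT=\cU^D$ and $T=p(\theta)$. If $|F|>\Delta$, then $T\le0.01$. If $\theta\le\Delta/2$, then $T\ge0.99$, and $\PP[\theta>\Delta/2]\le1/R$.
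\end{proof}

\begin{lemma}\label{lm:guess}
Let $\mathbf m$ be a vector with $\|\mathbf m\|^2/s^2\le I$, where $I\ge10$. Consider a list of $\lceil re^{3I}\rceil$ independent samples from $\mathcal N(\mathbf 0,s^2\Ib)$. There is a randomized selection rule, depending on $\mathbf m$, that succeeds with probability at least $1-e^{-r}$. On success, it selects $r$ independent samples from a law within total variation distance $e^{-I}$ of $\mathcal N(\mathbf m,s^2\Ib)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the density of the second Gaussian with respect to the first. Under the second, $\ln\lambda$ is Gaussian with mean at most $I/2$ and variance at most $I$. So $\lambda>e^{2I}$ with probability at most $e^{-I}$. Accept each sample independently with probability $\lambda e^{-2I}\mathbf 1\{\lambda\le e^{2I}\}$, and keep the first $r$ accepted samples. They follow the second Gaussian conditioned on $\lambda\le e^{2I}$. Each sample is accepted with probability at least $e^{-2I}/2$, so a Chernoff bound gives the success probability.
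\end{proof}

\begin{lemma}\label{lm:nearest}
Let $\mathcal Q$ be a compact set of polynomials on $\RR^n$, each homogeneous of degree one or two. Let $\|\wb\|\le1$, and let $\vb$ be a point nearest to $\wb$ in the set $\{\vb':q(\vb')\le1\text{ for all }q\in\mathcal Q\}$. Then $\|\vb\|\le1$, $\|\wb-\vb\|\le1$, and $\wb-\vb=\sum_j\lambda_j\nabla q_j(\vb)$ for finitely many $q_j\in\mathcal Q$ and $\lambda_j\ge0$ with $\sum_j\lambda_j\le1/4$.
\end{lemma}

\begin{proof}
The feasible set is closed and contains $\mathbf 0$, so $\vb$ exists and $\|\wb-\vb\|\le1$. Call $q$ \emph{active} if $q(\vb)=1$. The gradients of active constraints form a compact set, and homogeneity gives $\langle\nabla q(\vb),\vb\rangle\ge1$ for each of them. So the convex cone they generate is closed.

Suppose that $\wb-\vb$ is not in this cone. Then some $\pb$ satisfies $\langle\pb,\wb-\vb\rangle>0$ and $\langle\pb,\nabla q(\vb)\rangle\le0$ for all active $q$. Subtracting a small positive multiple of $\vb$ from $\pb$ preserves the first inequality and makes the others uniformly strict. By compactness, a sufficiently short step in direction $\pb$ is feasible. It moves closer to $\wb$, which is a contradiction.

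So $\wb-\vb=\sum_j\lambda_j\nabla q_j(\vb)$ with active $q_j$. Taking the inner product with $\vb$ gives
\[
0\le\sum_j\lambda_j\le\langle\wb-\vb,\vb\rangle\le\|\vb\|-\|\vb\|^2\le1/4 .
\]
In particular, $\|\vb\|\le1$.
\end{proof}

\end{document}
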